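# Anchored Occupancy Matching for Offline Improvement of an Uncovered Reference Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative pessimism keeps an offline learner from degrading a reference policy that the data do not cover, but its regret bound needs that coverage. We study how much improvement is possible without it, in finite-horizon MDPs with finite state and action spaces. We propose Anchored Occupancy Matching (AOM). With high probability, AOM does not degrade a given Markov reference, and its regret against every comparator is controlled by a quantity we call the *relative exposure*. This quantity can be zero when neither policy is covered. For tabular data with arbitrary sample counts, zero included, AOM runs in polynomial time and attains the relative exposure up to logarithms and polynomial factors in the problem size. We prove a converse up to such factors, for every Markov comparator and in the worst case over rewards. It holds near every transition kernel whose partially sampled pairs terminate with at least inverse-polynomial probability. Finally, suppose each state–action pair is known exactly or not at all, and unseen pairs may terminate and have unbounded rewards. We show that one safe policy is then at least as good as every other safe policy in every consistent model, and that linear programming finds it.

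## 1 Introduction

Offline reinforcement learning (RL) learns a policy from logged data. Pessimistic algorithms compete with any comparator that the data cover (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021; Uehara and Sun, 2022). A deployed system, however, usually has a *reference policy* already, and its replacement must not be worse. The log may say little about this reference.

Bhardwaj et al. (2023) address this problem with ARMOR, which maximizes the worst-case advantage over the reference across data-consistent models. ARMOR is safe whatever the coverage. Its regret bound, though, adds the concentrability coefficients of the comparator and of the reference, so it is vacuous when the reference leaves the data. Petrik et al. (2016) prove a tabular bound of the same form and show that the max–min problem is NP-hard.

Bhardwaj et al. therefore ask when a safe learner actually improves the reference, and whether there is a best policy that can be learned offline. They find that many policies admit no worst-case improvement. This leaves open how much can be gained *in the true model*. The two questions differ: a change can be harmless in all consistent models and valuable in the true one, while the data say nothing about the size of its benefit.

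In this work, we propose Anchored Occupancy Matching (AOM), which captures such benefits without estimating them. Its guarantee is stated through the *relative exposure* of a comparator. This compares how often the comparator and the reference visit poorly observed pairs, from the initial state and again after each uncertain transition. The comparator may leave the reference, take another route, and enter a region with no data at no charge, provided that these visit probabilities agree.

We prove three results about this quantity. First, AOM is safe and competes with all comparators at once, up to their relative exposure (Theorem 1). For tabular data it needs only linear programs of polynomial size (Theorem 2). Second, for Markov comparators and under a termination condition, no safe learner can improve on the relative exposure by more than polynomial factors (Theorem 3). This holds for each kernel, each profile of sample counts and each pair of policies. Third, with unlimited data on a partial support and no assumptions outside it, there is a single best safe policy (Theorem 4). It uses memory, and Markov policies can lose almost all of the available improvement (Proposition 1).

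To our knowledge, these are the first matching upper and lower bounds of this kind for an uncovered reference. Appendix C discusses related work.

## 2 Preliminaries

**Markov Decision Process.** We consider disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, with $H\ge2$, at most $S$ states per layer and at most $A$ actions per state. We write $u=(s,a)$ for a pair and $z=(u,x)$ for a transition to a state $x$ of the next layer. A model has a kernel $P(z)=P(x\mid u)$ and rewards in $[0,1]$ with means $r(u)$.

A history $y$ is a state–action path ending at a state. Along a trajectory, $y_t$ is the history ending at $s_t$, $u_t=(s_t,a_t)$ and $z_t=(u_t,s_{t+1})$. A policy maps histories to action distributions, and $\pi|y$ is its continuation after $y$. It is Markov if it uses only the last state.

We also use substochastic kernels $Q$, whose missing mass ends the episode. Let $d^\pi_{Q,y}(u)$ be the probability of visiting $u$ from the end of $y$ onward. The return is $J(\pi)=\langle d^\pi_{P,s_1},r\rangle$. For weights $\beta\ge0$ on pairs, let $\|\nu\|_\beta=\sum_u\beta(u)|\nu(u)|$.

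**Offline RL.** Fix $\eta=1/(100H^3)$. We summarize the data by a *confidence description*, which consists of:

- estimated rewards $\hat r(u)\in[0,1]$ and a substochastic kernel $\hat Q$;
- a set $\mathcal U$ of *unknown* transitions, on which $\hat Q=0$;
- weights $b(z),\beta(u)\in[0,1]$, with $b=1$ on $\mathcal U$.

**Assumption 1 (Validity).** For all $z\notin\mathcal U$ and all $u$, the true model satisfies
$$|P(z)-\hat Q(z)|\le\eta\, b(z)\hat Q(z),\qquad |r(u)-\hat r(u)|\le\beta(u),\qquad \sum_x|P(x\mid u)-\hat Q(x\mid u)|\le\beta(u).$$

Any version space that contains the true model, such as ARMOR's, gives a valid description. Pick a member $(\hat P,\hat r)$, and let $e(z)$ be the largest relative deviation from $\hat P(z)$ in the version space, with $0/0=0$. Put $\mathcal U=\{e>\eta\}$ and $b=\min(1,e/\eta)$. Let $\hat Q=\hat P$ outside $\mathcal U$, and take the smallest $\beta$ that works for all members.

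*Tabular data* consist of $n(u)$ independent samples of the reward and next state at each pair $u$. The counts are arbitrary. We allow $n(u)=0$, and $n(u)=\infty$ means that the pair is known exactly.

**Assumption 2 (Reference policy).** The learner is given a Markov policy $\pi_{\rm ref}$.

**Robust Policy Improvement.** A learner is *$\delta$-safe* if, in every model, its output satisfies $J(\hat\pi)\ge J(\pi_{\rm ref})$ with probability at least $1-\delta$. A policy is *uniformly safe* for a set of models if it is no worse than $\pi_{\rm ref}$ in each of them.

## 3 Anchored Occupancy Matching (AOM)

AOM cuts an episode into *excursions*. A new excursion starts at $s_1$ and after each unknown transition, and its first state is its *anchor*. From each anchor, AOM seeks reward while keeping its visits to uncertain pairs close to those of the reference.

**Measuring a change.** Let $R_Q$ be the matrix whose row $u$ is the occupancy of the reference under $Q$ when started with the pair $u$. For a signed measure $\nu$ on pairs, define the seminorm
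$$\|\nu\|:=\|\nu R_{\hat Q}\|_\beta .$$
If $\nu$ records a change in action probabilities, then $\|\nu\|$ measures the resulting change in visits to uncertain pairs.

**Memory.** Fix an integer $K\ge2$. Round each positive $b(z)$ up to the nearest value $K^{-\ell(z)}$, and call the integer $\ell(z)\ge0$ the *level* of $z$. Transitions with $b(z)=0$ have level $\infty$. Let $D$ be the largest finite level, or $0$ if there is none.

An excursion with anchor $x$ carries a memory $\mathbf x=(x_0,\dots,x_D)$, initially $(x,\dots,x)$. After a known transition $z$ into $s'$, we set $x_j=s'$ for all $j\ge\ell(z)$. Thus $x_j$ is the state entered by the latest transition of weight at least $K^{-j}$.

**Planning.** Under $\hat Q$, the pairs $(s,\mathbf x)$ form an MDP. Let $\Omega_x$ be its polytope of occupancy measures $\omega(s,\mathbf x,a)$ from the anchor $x$. For each $j\le D$ and each prefix $p=(x_0,\dots,x_j)$, put
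$$\nu_{j,p}(s,a)=\sum_{\mathbf x\text{ extends }p}\Big(\omega(s,\mathbf x,a)-\pi_{\rm ref}(a\mid s)\sum_{a'}\omega(s,\mathbf x,a')\Big).$$
AOM solves the linear program
$$\max_{\omega\in\Omega_x}\ \sum_{s,\mathbf x,a}\omega(s,\mathbf x,a)\,\hat r(s,a)\;-\;4H^2\sum_{j=0}^DK^{-j}\sum_p\|\nu_{j,p}\|. \tag{1}$$
The plan $\hat\pi_x$ draws $a$ in proportion to $\omega(s,\mathbf x,a)$, and follows the reference where this mass is zero. The output $\hat\pi$ runs $\hat\pi_x$ whenever an excursion starts at $x$.

### 3.1 An Illustrative Toy Example

Take $H=4$. The initial state has one action, which was never sampled. It may lead to any of $w_1,\dots,w_k$, or to an absorbing state with zero reward.

From $w_i$, the reference takes a private road with zero reward to a final state $f_i$. A second action at $w_i$ pays $1/2$ and leads to a shared *bridge* state, where action $j$ leads to $f_j$ with zero reward. Roads and bridge are known exactly. Each $f_i$ has one action, whose reward was never sampled.

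The policy that crosses the bridge and then goes to $f_i$, remembering $i$, is uniformly safe. It gains $1/2$ whenever the first step leads to some $w_i$. Yet the first step might terminate, so ARMOR's game has value zero and the reference is one of its solutions. The memory is also essential.

**Proposition 1.** Suppose that a policy is uniformly safe for the consistent models, and that its action at the bridge depends on the past only through one of $c$ memory values. Then it gains at most $c/k$ in some consistent model where a deterministic Markov policy gains $1/2$ and has zero relative exposure (Definition 1).

In particular, ARMOR over Markov policies gains at most $1/k$ in such a model, however it breaks ties. By Theorem 1 below, AOM gains at least $1/2$.

### 3.2 Theoretical Analysis

**Definition 1 (Relative exposure).** The *mismatch* of $\pi$ after a history $y$ is $m^\pi(y)=\|d^\pi_{P,y}-d^{\pi_{\rm ref}}_{P,y}\|_\beta$. The *relative exposure* of $\pi$ is
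$$\Gamma_{\beta,b}(\pi)=m^\pi(s_1)+\mathbb E^\pi_P\sum_{t=1}^{H-1}b(z_t)\,m^\pi(y_{t+1}).$$

Both terms are evaluated in the true model. The first compares the two occupancies, with cancellation allowed. The second asks whether that cancellation depends on a transition that the data have not pinned down.

**Theorem 1 (Relative performance and robust policy improvement).** Under Assumptions 1 and 2, for every policy $\pi^\dagger$, Markov or not,
$$J(\pi^\dagger)-J(\hat\pi)\le100\,KH^4\,\Gamma_{\beta,b}(\pi^\dagger).$$
In particular, $J(\hat\pi)\ge J(\pi_{\rm ref})$.

The second claim follows from $\Gamma_{\beta,b}(\pi_{\rm ref})=0$, and it holds for every valid description, however conservative. With $K=2$, the leading factor depends only on $H$.

The proof cannot compare certified gains, since the toy example has none. It shows instead that, within an excursion, the unidentified part of the gain is one number shared by all policies. The remaining error is controlled by a policy's exposure and its suboptimality for the planning problem. The shared number cancels from the regret.

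For tabular data, define the natural weights
$$\beta^\circ(u)=\min\Big\{1,\sqrt{S/n(u)}\Big\},\qquad b^\circ(u,x)=\min\Big\{1,\ 1/\sqrt{n(u)P(x\mid u)}\Big\},$$
both equal to $0$ when $n(u)=\infty$. Write $\Gamma^\circ=\Gamma_{\beta^\circ,b^\circ}$, with a subscript for the model when needed.

**Theorem 2 (Tabular data).** Let $\iota=\log(4S^2AH/\delta)$. For arbitrary counts, AOM with the description of Section 4 is $\delta$-safe. With probability at least $1-\delta$, for all $\pi^\dagger$,
$$J(\pi^\dagger)-J(\hat\pi)\le O(KH^{10}\iota)\;\Gamma^\circ(\pi^\dagger).$$
For $K=SH$, it solves one linear program per state, of size $\mathrm{poly}(S,A,H)\sqrt n$, where $n\ge1$ bounds the finite counts.

Since $m^\pi\le2H$ and $\sum_xP(x\mid u)b^\circ(u,x)\le\beta^\circ(u)$, we have
$$\Gamma^\circ(\pi^\dagger)\le(2H+1)\,\mathbb E^{\pi^\dagger}\sum_t\beta^\circ(u_t)+\mathbb E^{\pi_{\rm ref}}\sum_t\beta^\circ(u_t).$$
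Theorem 2 thus recovers the earlier two-policy form of the bound, up to polynomial factors. In the toy example the right side is at least $1$ and the left side is $0$.

For the converse, assume that each layer after the first has an absorbing state $\bot$. It leads only to the next absorbing state, and its pairs have $n(u)=\infty$. We say that a move to $\bot$ *terminates* the episode.

**Theorem 3 (Lower bound for each kernel and comparator).** Fix the counts, $\pi_{\rm ref}$, a Markov policy $\pi^\dagger$ and $\kappa\in(0,1]$. Let $P^\circ$ be a kernel with $P^\circ(\bot\mid u)\ge\kappa$ at every pair before the last layer with $0<n(u)<\infty$. Let $M^\circ$ have kernel $P^\circ$ and independent $\mathrm{Bernoulli}(1/2)$ rewards. There is a model $M$ such that:

1. the laws of the data under $M$ and $M^\circ$ are within total variation $1/8$;
2. $\Gamma^\circ_M(\pi^\dagger)\le2H\,\Gamma^\circ_{M^\circ}(\pi^\dagger)$;
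3. for every $\frac14$-safe learner, with probability at least $1/2$ under $M$,
$$J_M(\pi^\dagger)-J_M(\hat\pi)\ge\frac{\sqrt\kappa\;\Gamma^\circ_{M^\circ}(\pi^\dagger)}{528\,S^{7/2}A^2H^3}.$$

By items 2 and 3, AOM's bound at $M$ is tight up to $\mathrm{poly}(S,A,H,\iota,1/\kappa)$. The learner in item 3 may be designed for the particular $P^\circ$ and $\pi^\dagger$, whereas AOM serves all of them at once. When all counts are $0$ or $\infty$, the condition on $P^\circ$ is empty. Proofs are in Appendix A.

## 4 Efficient Implementation

Let $n(z)$ count the samples of the transition $z=(u,x)$. For pairs with finite counts, set
$$z\in\mathcal U\iff n(z)<\frac{9\iota}{\eta^2},\qquad b(z)=\min\Big\{1,\frac3\eta\sqrt{\frac\iota{n(z)}}\Big\},\qquad\beta(u)=\min\Big\{1,\frac6\eta\sqrt{\frac{S\iota}{n(u)}}\Big\}.$$
Outside $\mathcal U$, let $\hat Q$ be the empirical kernel. Let $\hat r$ be the empirical mean, or $0$ if there are no samples. Exactly known pairs use their true values, with $b=\beta=0$. Rounding the weights up to nearby rationals affects only constants.

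Every positive $b(z)$ is at least $n^{-1/2}$, so $D\le\log_K\sqrt n$. There are at most $(SH)^{D+1}$ memory values, and each seminorm in (1) is a sum of at most $SAH$ absolute values of linear functions. Hence (1) has size
$$\mathrm{poly}(S,A,H)\cdot n^{\log(SH)/(2\log K)}.$$
For any fixed $c>0$, taking $K$ of order $(SH)^c$ gives polynomial time. This is consistent with the hardness result of Petrik et al. (2016), because AOM does not solve their max–min problem.

## 5 Discussion

*Is there a best policy that can be learned safely offline?*

With unlimited data on a partial support, and no assumptions outside it, the answer is yes. Suppose that all counts are $0$ or $\infty$, with absorbing states as above. Let $\mathcal M$ contain all models that agree with the known pairs and have arbitrary transitions and arbitrary real mean rewards elsewhere.

**Theorem 4 (The best safe policy).** There is a policy $\pi^\star$, uniformly safe for $\mathcal M$, such that
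$$J_M(\pi^\star)\ge J_M(\pi)\quad\text{for every }M\in\mathcal M\text{ and every uniformly safe }\pi .$$
It remembers only the state entered after the latest unseen pair, and is computed by one linear program of polynomial size per state.

This policy has zero relative exposure in every consistent model. So when rewards lie in $[0,1]$, AOM does at least as well as $\pi^\star$. The proof is in Appendix B.

**A fixed point of relative pessimism can still be improved.** Bhardwaj et al. call a policy unimprovable when its best worst-case improvement is zero. Such a policy can be dominated, as in the toy example. Theorem 4 identifies all the improvement that remains in its setting.

**Different routes can cancel.** Let an exactly known fair coin select one of two pairs $u_1,u_2$, where $u_i$ leads deterministically to a state $t_i$. At $t_i$, exactly known actions select one of two final pairs, and switching the index earns a bonus. The reference keeps the index and the comparator switches it. Give $u_1,u_2$ and the final pairs $n$ samples each.

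The two policies never follow the same route. Under any coupling they disagree on a pair with only $n$ samples, so paying for their disagreement costs order $n^{-1/2}$. But the first term of $\Gamma^\circ$ vanishes and $\Gamma^\circ\le2\sqrt S/n$. AOM is therefore safe with regret of order $1/n$.

**Equal occupancies are not enough.** In the same example, remove all samples of the coin and of the final pairs. The first term of $\Gamma^\circ$ still vanishes, but the second is at least $2$. Switching is now unsafe when the bonus is small, because the coin might be biased.

## 6 Conclusion

We have shown that the relative exposure governs safe offline improvement of an uncovered reference, and that a polynomial-time tabular algorithm attains it. There are several **limitations**. The polynomial factors are large, and we have not optimized them. The lower bound concerns Markov comparators and worst-case rewards, and it needs the termination condition. We treat layered, finite-horizon models only. For general model classes, Theorem 1 uses pointwise widths of the version space, so it does not subsume ARMOR's bound in terms of the logarithm of the class size. Finally, AOM need not attain the value of ARMOR's game.

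## A Proofs for Section 3

In A.1–A.4 and in the proof of Theorem 1, $b$ denotes the rounded weights. Rounding preserves Assumption 1 and multiplies $\Gamma_{\beta,b}$ by at most $K$.

### A.1 Technical Tools

Under a substochastic kernel, steps that are not reached contribute zero to an expectation. Define the *change measure*
$$\nu^\pi_Q(y)=\mathbb E^\pi_Q\Big[\sum_t\big(e_{u_t}-\pi_{\rm ref}(s_t)\big)\,\Big|\,y\Big].$$
The sum starts at the end of $y$, $e_u$ is a point mass, and $\pi_{\rm ref}(s)$ is the reference's distribution on the pairs at $s$.

**Lemma 1.** Let $Q,Q'$ be substochastic kernels.

(a) $d^\pi_{Q,y}-d^{\pi_{\rm ref}}_{Q,y}=\nu^\pi_Q(y)R_Q$.

(b) For functions $f,f'$ on pairs, $R_{Q'}f'-R_Qf=R_Q[f'-f+(Q'-Q)V']$, where $V'$ is the state value of the reference under $(Q',f')$. If $\sum_x|Q'-Q|(x\mid u)\le\beta(u)$ for all $u$, then $\|\nu R_{Q'}\|_\beta\le H\|\nu R_Q\|_\beta$ for all $\nu$.

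(c) $\nu^\pi_{Q'}(y)=\nu^\pi_Q(y)+\mathbb E^\pi_{Q'}\big[\sum_t\sum_x(Q'-Q)(x\mid u_t)\,\nu^\pi_Q(y_ta_tx)\,\big|\,y\big]$.

*Proof.* Part (a) is the performance difference lemma, applied to the indicator reward of each pair. Part (c) is the simulation identity on histories for the vector reward $e_{u_t}-\pi_{\rm ref}(s_t)$. Both follow by telescoping.

The identity in (b) follows by subtracting the two Bellman equations. For the inequality, take $f'=f$ with $|f|\le\beta$. Then $|V'|\le H-1$ after the first layer, so $R_{Q'}f=R_Q\xi$ with $|\xi|\le H\beta$. Maximize $\langle\nu,R_{Q'}f\rangle$ over such $f$. ∎

From now on, $Q$ is the true kernel $P$ with the transitions in $\mathcal U$ set to zero. Assumption 1 gives two facts:
$$\text{path probabilities under }Q\text{ and }\hat Q\text{ agree within a factor }2,\qquad|P(z)-\hat Q(z)|\le b(z)P(z)\ \text{ for all }z. \tag{2}$$

We write $\hat{\mathbb E}$ and $\nu^\pi$ for quantities under $\hat Q$, and put $\hat q=R_{\hat Q}\hat r$. For a policy started at $x$, define
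$$g^\pi(y)=\langle\nu^\pi(y),\hat q\rangle,\qquad N_x(\pi)=\|\nu^\pi(x)\|+\hat{\mathbb E}^\pi\sum_tb(z_t)\|\nu^\pi(y_{t+1})\|.$$
By Lemma 1(a), $g^\pi(y)$ is the estimated gain over the reference after $y$. For $\lambda>0$ let
$$v_\lambda(x)=\max_\pi\big[g^\pi(x)-\lambda N_x(\pi)\big].$$
The maximum exists by compactness. It lies in $[0,H]$, because the reference has $g=N=0$. Put $L=16H^2$.

### A.2 Guarantees about the Linear Program

**Lemma 2.** For every state $x$, $\;g^{\hat\pi_x}(x)-4H\,N_x(\hat\pi_x)\ge v_L(x)$.

*Proof.* Let $\tilde N(\pi)=\sum_jK^{-j}\sum_p\|\nu_{j,p}\|$, evaluated at the occupancy measure of $\pi$. Every policy has its occupancy in $\Omega_x$, and $\hat\pi_x$ realizes the optimizer of (1). So $\hat\pi_x$ maximizes $g^\pi(x)-4H^2\tilde N(\pi)$ over all policies. It suffices to show
$$\tilde N(\pi)\le4N_x(\pi)\ \text{ for all }\pi,\qquad N_x(\hat\pi_x)\le H\tilde N(\hat\pi_x).$$

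Cut a path into *$j$-segments* at the transitions of level at most $j$. The prefix $p=(x_0,\dots,x_j)$ is constant on a segment, and $x_j$ is the segment's first state. Thus $\nu_{j,p}$ is the expected sum of $e_{u_t}-\pi_{\rm ref}(s_t)$ over the segment with prefix $p$, if one occurs.

*First inequality.* Given the history at the start of a segment, the expected sum over the segment is $\nu^\pi$ at its start minus the expected $\nu^\pi$ at the next cut. Hence
$$\sum_p\|\nu_{j,p}\|\le\|\nu^\pi(x)\|+2\,\hat{\mathbb E}^\pi\sum_t\mathbf 1\{\ell(z_t)\le j\}\,\|\nu^\pi(y_{t+1})\|.$$
Multiply by $K^{-j}$, sum over $j$, and use $\sum_{j\ge\ell}K^{-j}\le2K^{-\ell}$.

*Second inequality.* At the start of a $j$-segment, the state is $x_j$ and the memory is $(x_0,\dots,x_j,x_j,\dots,x_j)$. Both are determined by $p$. Since $\hat\pi_x$ uses only the state and the memory, the conditional expected sum over the segment is a function $\bar\nu_j(p)$. Therefore $\nu_{j,p}=\Pr(p\text{ occurs})\,\bar\nu_j(p)$.

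At any $j$-cut, $\nu^{\hat\pi_x}$ is the conditional expectation of the sum of $\bar\nu_j$ over the remaining segments. For each $t$ and $j$, this gives
$$\hat{\mathbb E}\big[\mathbf 1\{\ell(z_t)=j\}\,\|\nu^{\hat\pi_x}(y_{t+1})\|\big]\le\sum_p\|\nu_{j,p}\|.$$
Likewise $\|\nu^{\hat\pi_x}(x)\|\le\sum_p\|\nu_{0,p}\|$. Each of the at most $H$ terms of $N_x(\hat\pi_x)$ is thus at most $\tilde N(\hat\pi_x)$. ∎

### A.3 Guarantees about Continuation Gains

The next lemma is the main step. After an uncertain transition, every nearly optimal policy with small exposure has nearly the same continuation gain.

Let $v'=v_{HL}$, and define the *slack* $\sigma(\pi)=v_L(x)-g^\pi(x)+LN_x(\pi)\ge0$.

**Lemma 3.** For every policy $\pi$ started at $x$,
$$X(\pi):=\hat{\mathbb E}^\pi\sum_tb(z_t)\,\big|g^\pi(y_{t+1})-v'(s_{t+1})\big|\le H\sigma(\pi)+2H^2L\,N_x(\pi).$$

*Proof.* We bound the positive and negative parts separately.

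By the definition of $v'$, we have $g^\pi(y_{t+1})-v'(s_{t+1})\le HL\,N_{s_{t+1}}(\pi|y_{t+1})$. Moreover,
$$\hat{\mathbb E}^\pi\sum_tb(z_t)N_{s_{t+1}}(\pi|y_{t+1})\le HN_x(\pi),$$
since each term of $N_x(\pi)$ appears at most $H$ times, with extra weight at most $1$. The positive parts therefore contribute at most $H^2LN_x(\pi)$.

For the negative parts, fix $t$ and write $s=s_{t+1}$. Let $\pi_s$ attain $v'(s)$, and put
$$w=b(z_t)\,\mathbf 1\{g^\pi(y_{t+1})<v'(s)\}.$$
Let $\pi'$ follow $\pi$ and, at $y_{t+1}$, switch to $\pi_s$ with probability $w$. Conditioning on the history turns $\pi'$ into an ordinary policy. For each prefix $y$ of $y_{t+1}$, including $x$ and $y_{t+1}$ itself,
$$\nu^{\pi'}(y)=\nu^\pi(y)+\hat{\mathbb E}^\pi\big[w\,(\nu^{\pi_s}(s)-\nu^\pi(y_{t+1}))\,\big|\,y\big].$$
There are at most $H$ such prefixes, each with weight at most $1$ in $N_x$.

At later histories, $\nu^{\pi'}$ is a conditional average over the two branches. By convexity of the seminorm, these histories contribute at most their old amount plus $\hat{\mathbb E}^\pi[w(N_s(\pi_s)-\|\nu^{\pi_s}(s)\|)]$. Altogether,
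$$N_x(\pi')\le N_x(\pi)+H\,\hat{\mathbb E}^\pi[wN_s(\pi_s)]+H\,\hat{\mathbb E}^\pi\big[w\|\nu^\pi(y_{t+1})\|\big].$$
Also $g^{\pi'}(x)=g^\pi(x)+\hat{\mathbb E}^\pi[w(g^{\pi_s}(s)-g^\pi(y_{t+1}))]$. Substituting both into $g^{\pi'}(x)-LN_x(\pi')\le v_L(x)$ gives
$$\hat{\mathbb E}^\pi\big[w\,(v'(s)-g^\pi(y_{t+1}))\big]\le\sigma(\pi)+HL\,\hat{\mathbb E}^\pi\big[b(z_t)\|\nu^\pi(y_{t+1})\|\big].$$
Summing over $t$, the negative parts contribute at most $H\sigma(\pi)+HLN_x(\pi)$. ∎

### A.4 Guarantees about One Excursion

Let $\phi$ be any function on states with $0\le\phi\le H-h+1$ on layer $h$. Let $J^\phi_x(\pi)$ be the true expected reward of one excursion from $x$, plus $\phi$ of the next anchor if there is one. Then
$$J^\phi_x(\pi)=\langle d^\pi_{Q,x},\tilde r\rangle,\qquad\tilde r(u)=r(u)+\sum_{x':(u,x')\in\mathcal U}P(x'\mid u)\phi(x').$$

**Lemma 4.** For every such $\phi$, every $x$ and every $\pi$, $\;J^\phi_x(\pi)-J^\phi_x(\hat\pi_x)\le20H^2N_x(\pi)$.

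*Proof.* Write $G(\pi)=J^\phi_x(\pi)-J^\phi_x(\pi_{\rm ref})$, $\;\nu_Q=\nu^\pi_Q(x)$ and $N=N_x(\pi)$. By Lemma 1(a), $G(\pi)=\langle\nu_Q,R_Q\tilde r\rangle$. Lemma 1(c), Assumption 1 and (2) give
$$\|\nu_Q\|\le\|\nu^\pi(x)\|+2\eta\,\hat{\mathbb E}^\pi\sum_tb(z_t)\|\nu^\pi(y_{t+1})\|\le N. \tag{3}$$

Next, pair Lemma 1(c) with $\hat q$:
$$\langle\nu_Q,\hat q\rangle=g^\pi(x)+\mathbb E^\pi_Q\sum_t\sum_{x'}(Q-\hat Q)(x'\mid u_t)\,g^\pi(y_ta_tx').$$
Replacing $g^\pi(y_ta_tx')$ by $v'(x')$ changes the right side by at most $2\eta X(\pi)$. With $\zeta=(Q-\hat Q)v'$, the sum then becomes
$$\langle d^\pi_{Q,x},\zeta\rangle=c+\langle\nu_Q,R_Q\zeta\rangle,\qquad c:=\langle d^{\pi_{\rm ref}}_{Q,x},\zeta\rangle.$$
The learner does not know $c$, but $c$ does not depend on $\pi$. We obtain
$$\big|G(\pi)-g^\pi(x)-c-\langle\nu_Q,\,R_Q(\tilde r+\zeta)-\hat q\rangle\big|\le2\eta X(\pi).$$

Let $V$ be the value of the reference under $(Q,\tilde r+\zeta)$. Since $|\zeta|\le\eta H$ and $\eta H^2\le1$, we have $|V|\le H$ after the first layer. By Lemma 1(b), $R_Q(\tilde r+\zeta)-\hat q=R_{\hat Q}\xi$, where
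$$\xi=\tilde r-\hat r+(Q-\hat Q)(v'+V).$$
Assumption 1 gives $|\xi|\le3H\beta$. By (3), the inner product above is at most $3HN$ in absolute value. Now use Lemma 3 with $L=16H^2$ and $\eta=1/(100H^3)$:
$$|G(\pi)-g^\pi(x)-c|\le3.64\,HN+\frac{\sigma(\pi)}{50H^2}. \tag{4}$$

For $\pi=\hat\pi_x$, Lemma 2 gives $\sigma\le LN$, so the right side of (4) is at most $4HN$. Using Lemma 2 again,
$$G(\hat\pi_x)\ge g^{\hat\pi_x}(x)-4HN+c\ge v_L(x)+c.$$
For arbitrary $\pi$, substitute $g^\pi(x)=v_L(x)-\sigma(\pi)+LN$ into (4) to get
$$G(\pi)\le v_L(x)+c+20H^2N.$$
Subtracting proves the lemma. ∎

### A.5 Proof of Main Theorems

**Proof of Theorem 1.** Let $\phi(x)$ be the true value of $\hat\pi$ from an anchor $x$, so that $\phi(x)=J^\phi_x(\hat\pi_x)$. Telescope over the excursions of $\pi^\dagger$. If $y$ ranges over the histories at which they start, and $s(y)$ is the last state of $y$, Lemma 4 gives
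$$J(\pi^\dagger)-J(\hat\pi)=\mathbb E^{\pi^\dagger}_P\sum_y\big[J^\phi_{s(y)}(\pi^\dagger|y)-\phi(s(y))\big]\le20H^2\,\mathbb E^{\pi^\dagger}_P\sum_yN_{s(y)}(\pi^\dagger|y). \tag{5}$$

It remains to pass to the true model. Write $m=m^{\pi^\dagger}$. For any history $y$, let
$$Z(y)=\mathbb E^{\pi^\dagger}_P\Big[\sum_tb(z_t)\,m(y_{t+1})\,\Big|\,y\Big],$$
where the sum runs over the transitions after $y$, up to and including the first unknown one.

Lemma 1(a) and (b) give $\|\nu_P^{\pi^\dagger}(y)\|\le Hm(y)$. Lemma 1(c), applied to the kernels $P$ and $\hat Q$, and (2) then give
$$\|\nu^{\pi^\dagger}(y)\|\le H\big(m(y)+2Z(y)\big).$$
Insert this into the definition of $N$ and use (2) once more. Each term of $Z(y)$ occurs in at most $H-1$ of the later values of $Z$, so
$$N_{s(y)}(\pi^\dagger|y)\le H\big(m(y)+2Z(y)\big)+2H\big(Z(y)+2(H-1)Z(y)\big)=Hm(y)+4H^2Z(y).$$

Since $b=1$ on $\mathcal U$, the expected sum of $m(y)$ over excursion starts is at most $\Gamma_{\beta,b}(\pi^\dagger)$. The same holds for $Z(y)$, since each transition belongs to one excursion. Thus (5) is at most $100H^4\Gamma_{\beta,b}(\pi^\dagger)$. Undoing the rounding costs a factor $K$. ∎

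**Proof of Theorem 2.** Let $\hat P$ be the empirical kernel. By Bernstein's and Hoeffding's inequalities, with probability at least $1-\delta$, all pairs with $0<n(u)<\infty$ satisfy
$$|\hat P(z)-P(z)|\le\sqrt{\frac{2P(z)\iota}{n(u)}}+\frac\iota{n(u)},\qquad|\hat r(u)-r(u)|\le\sqrt{\frac\iota{2n(u)}}.$$
The first bound implies $n(u)P(z)\le2n(z)+4\iota$.

If $z\notin\mathcal U$, then $n(z)\ge4\iota$. So $P(z)\le3\hat P(z)$ and
$$|P(z)-\hat P(z)|\le3\sqrt{\iota/n(z)}\,\hat P(z)=\eta b(z)\hat Q(z).$$
If $z\in\mathcal U$, then $n(u)P(z)\le22\iota/\eta^2$. In both cases $b(z)\le(6\sqrt\iota/\eta)\,b^\circ(z)$.

The Cauchy–Schwarz inequality now gives $\sum_x|P-\hat Q|(x\mid u)\le\sum_xb(u,x)P(x\mid u)\le\beta(u)$. The reward condition and the cases $n(u)\in\{0,\infty\}$ are immediate, so Assumption 1 holds. Also $\beta\le(6\sqrt\iota/\eta)\beta^\circ$, and hence $\Gamma_{\beta,b}\le(36\iota/\eta^2)\,\Gamma^\circ$. Apply Theorem 1. The size bound was shown in Section 4. ∎

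**Proof of Theorem 3.** Write $\Gamma=\Gamma^\circ_{M^\circ}(\pi^\dagger)$. If $\Gamma=0$, take $M=M^\circ$. Otherwise we first choose the kernel and then the rewards.

Write $d^\dagger_s$ and $d^{\rm ref}_s$ for the occupancies from a state $s$ under $P^\circ$, and $m(s)$ for the mismatch. Put
$$\lambda(u,x)=P^\circ(x\mid u)\,b^\circ(u,x)=\min\Big\{P^\circ(x\mid u),\sqrt{P^\circ(x\mid u)/n(u)}\Big\}.$$
Since $\pi^\dagger$ is Markov,
$$\Gamma=m(s_1)+\sum_{u,x}d^\dagger_{s_1}(u)\,\lambda(u,x)\,m(x).$$

*Choosing the kernel.* Let $(u,x)$ give the largest term $T$ of the sum. If $T=0$, set $P'=P^\circ$ and $\varepsilon=0$. Otherwise $x\ne\bot$, because $m(\bot)=0$. In that case let $P'$ move mass $\varepsilon=\sqrt\kappa\,\lambda(u,x)/16$ from $x$ to $\bot$ at the pair $u$.

On non-absorbing pairs, the difference $d^\dagger_s-d^{\rm ref}_s$ decreases by
$$\varepsilon\, d^\dagger_s(u)\,(d^\dagger_x-d^{\rm ref}_x)+\varepsilon\,\big(d^\dagger_s(u)-d^{\rm ref}_s(u)\big)\,d^{\rm ref}_x .$$
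We have $\varepsilon\le\beta^\circ(u)$ and $\|d^{\rm ref}_x\|_{\beta^\circ}\le H-1$. The mismatch $m'$ under $P'$ therefore satisfies
$$\big|m'(s)-\varepsilon\,d^\dagger_s(u)\,m(x)\big|\le Hm(s)\quad\text{for every state }s. \tag{6}$$

Let $P$ be whichever of $P^\circ$ and $P'$ has the larger mismatch at $s_1$, and call that mismatch $m^*$. By (6), $\sqrt\kappa\,T/16\le(H+1)m^*$. There are at most $S^2AH$ transitions, so
$$m^*\ge\frac{\sqrt\kappa\,\Gamma}{33S^2AH^2}. \tag{7}$$

Passing to $P'$ does not increase the occupancy or $\lambda$ away from $\bot$. Also $\sum_{u_0,s}d^\dagger_{s_1}(u_0)\lambda(u_0,s)d^\dagger_s(u)\le(H-1)d^\dagger_{s_1}(u)$. By (6), the exposure under $P'$ is at most $H\Gamma+H\varepsilon\,d^\dagger_{s_1}(u)m(x)\le2H\Gamma$. The exposure does not depend on rewards, so this proves item 2.

*Choosing the rewards.* Under $P$, let $\Delta=d^{\pi^\dagger}_{P,s_1}-d^{\pi_{\rm ref}}_{P,s_1}$. Some pair $u'$ has $\beta^\circ(u')|\Delta(u')|\ge m^*/(SAH)$. Let
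$$\theta=\tfrac1{16}\min\{1,n(u')^{-1/2}\}\ge\frac{\beta^\circ(u')}{16\sqrt S}.$$
Let $M_\pm$ have kernel $P$ and independent $\mathrm{Bernoulli}(1/2)$ rewards, except that the mean at $u'$ is $\frac12\pm\theta\,\mathrm{sign}\,\Delta(u')$. Every policy's gain over the reference in $M_+$ is the negative of its gain in $M_-$.

The KL divergence between the two data laws is at most $17n(u')\theta^2\le17/256$. By Pinsker's inequality, their total variation distance is below $1/4$. So under $M_+$, with probability at least $1/2$, a $\frac14$-safe learner returns a policy that is safe in $M_-$. Such a policy has no positive gain in $M_+$, and its regret is at least
$$\theta|\Delta(u')|\ge\frac{m^*}{16S^{3/2}AH}.$$
With (7), this proves item 3 for $M=M_+$.

Finally, bound KL divergence by $\chi^2$ divergence. Relative to $M^\circ$, the changed kernel contributes nothing if $n(u)=0$ or $\varepsilon=0$. Otherwise it contributes at most $n(u)\varepsilon^2\big(1/P^\circ(x\mid u)+1/\kappa\big)\le1/128$. The changed reward contributes at most $4n(u')\theta^2\le1/64$. Pinsker's inequality gives item 1. ∎

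**Proof of Proposition 1.** Given $w_i$, let $p_i$ be the probability of crossing the bridge, and let $q_i$ be the probability of crossing it and then going to $f_i$. Each of the $c$ memory values induces one distribution over the actions at the bridge, so $\sum_iq_i\le c$.

Consider the model that leads to $w_i$ and pays $1$ at $f_i$ and $0$ at the other final states. Safety requires $p_i/2-(p_i-q_i)\ge0$, that is, $p_i/2\le q_i$.

Choose $i$ with $q_i\le c/k$. Take the model that leads to $w_i$ and has zero reward on all unseen pairs. The policy gains $p_i/2\le c/k$ there. The Markov policy that crosses the bridge and takes action $i$ gains $1/2$. It visits the same unseen pairs as the reference, both from $s_1$ and from $w_i$, so its exposure is zero. ∎

## B Proofs for Section 5

**Proof of Theorem 4.** Let $Q$ be the known kernel, set to zero at unseen pairs. For an unseen $u$, the quantity $d^\pi_{Q,x}(u)$ is the probability that $u$ is the first unseen pair visited from $x$. Define
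$$\rho(x)=\max_\pi\Big\{\sum_{u\text{ known}}d^\pi_{Q,x}(u)r(u)\ :\ d^\pi_{Q,x}(u)=d^{\pi_{\rm ref}}_{Q,x}(u)\text{ for all unseen }u\Big\}. \tag{8}$$
This is a linear program over occupancies. The reference is feasible, and a Markov policy attains the maximum. Let $\pi^\star$ run this maximizer from $s_1$ and from the state entered after each unseen pair.

Let $\pi$ be uniformly safe. The reward at any one unseen pair can be sent to $\pm\infty$ without changing occupancies. So $\pi$ and $\pi_{\rm ref}$ visit each unseen pair with the same probability in every $M\in\mathcal M$.

We extend this equality to sequences. Let $\tau=(u_1,x_1,\dots,u_k,x_k)$ list unseen pairs and their successors in increasing layers, and let $u$ be a later unseen pair. In any model $M$, the probability that the visits to unseen pairs begin with $\tau$ and then $u$ is
$$c^\pi(\tau,u)\prod_{i=1}^kP_M(x_i\mid u_i),$$
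where $c^\pi(\tau,u)$ does not depend on $M$.

Take the model in which each $u_i$ leads to $x_i$ and all other unseen pairs terminate. In that model, $\pi$ visits $u$ with probability $\sum_{\tau'}c^\pi(\tau',u)$, summed over all subsequences $\tau'$ of the $k$ transitions. Induction on $k$ gives $c^\pi(\tau,u)=c^{\pi_{\rm ref}}(\tau,u)$.

Now fix any $M\in\mathcal M$. Every sequence $\tau$ has the same probability $p_M(\tau)$ of occurring as an initial sequence under both policies. Given $\tau$, the next unseen pair also has the same law under both. The conditional behavior of $\pi$ until that pair is a mixture of policies from the last state $x(\tau)$, where $x(\emptyset)=s_1$. It is therefore feasible in (8), and its known reward is at most $\rho(x(\tau))$. Hence
$$J_M(\pi)\le\sum_\tau p_M(\tau)\,\rho(x(\tau))+\sum_{u\text{ unseen}}d^{\pi_{\rm ref}}_{P_M,s_1}(u)\,r_M(u).$$

By construction, $\pi^\star$ has the same sequence probabilities and attains $\rho$ in each excursion. The right side thus equals $J_M(\pi^\star)$. Taking $\pi=\pi_{\rm ref}$ shows that $\pi^\star$ is uniformly safe. From each anchor, $\pi^\star$ visits every unseen pair with the reference's probability, so its relative exposure is zero. ∎

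## C Related Work

The closest works are Petrik et al. (2016) and Bhardwaj et al. (2023). Both optimize the worst-case difference from a reference, and both bound regret by a sum of errors along two policies. Relative pessimism against the behavior policy was developed by Cheng et al. (2022). Petrik et al. also observe that uncertainty shared by two policies can cancel, and they give a polynomial-time method when the reference's transitions are known exactly. Engelen et al. (2026) prove further hardness results for robust regret. Our guarantee concerns regret in the true model and allows arbitrary uncertainty along the reference.

A second line restricts where a policy may change. Laroche et al. (2019) copy the baseline on rarely observed pairs. Sharma et al. (2025) act only at well-observed decision points and plan in a semi-MDP between them. Both use data generated by the baseline. When the reference is uncovered, copying its actions on unseen pairs is not sufficient: in the toy example those states have one action, and all the risk lies in which of them is reached.

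Single-policy guarantees (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021; Uehara and Sun, 2022) and the offline decision–estimation framework of Liu et al. (2026) do not impose safety relative to a reference. For one-step decisions without overlap, Ben-Michael et al. (2021) study safe improvement and Khan et al. (2023) study evaluation, both through partial identification.

Several of our tools are standard. The split into known and unknown transitions and the simulation identity go back to Kearns and Singh (2002), and the performance difference lemma to Kakade and Langford (2002). Occupancy linear programs are treated by Altman (1999). Matching occupancies to protect against unknown rewards is the idea behind apprenticeship learning (Abbeel and Ng, 2004), and our lower bound uses Le Cam's two-point method. The new ingredients are matching after uncertain transitions, the switching argument of Lemma 3, and the memory indexed by uncertainty level that makes planning efficient.
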